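# Bayesian Federated Learning with Dimension-Free Communication: Algorithm and Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many bits the nodes of a federation must exchange to sample a high-dimensional global posterior when they share a random seed. Suppose that the global energy is $\mu$-strongly convex and that each local gradient is within $\zeta$ of the global one, and put $H=1+\zeta^2/\mu$. We propose Shared-Seed Hamiltonian Monte Carlo (SS-HMC). It reaches total variation error $\epsilon$ with $H\,\mathrm{polylog}(H/\epsilon)$ broadcast bits in total and $\sqrt H\,\mathrm{polylog}(H/\epsilon)$ rounds. Neither bound depends, even logarithmically, on the dimension, the number of nodes or the smoothness constant. A Langevin variant attains the same bit count for non-convex energies under a log-Sobolev inequality. Conversely, every protocol needs $\Omega(H)$ bits once $d\ge H$, even to sample one coordinate. Locating the posterior mode needs $\Omega(d)$ bits, so sampling can be arbitrarily cheaper to communicate than optimization. Local computation is unrestricted throughout.

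*Keywords:* Hamiltonian Monte Carlo, Federated learning, Communication complexity, Common randomness, Data heterogeneity

## 1 Introduction

In federated learning, $N$ nodes fit one model while each keeps its own data. The links between them are slow, so an algorithm is judged first by how much it transmits. Bayesian federated learning asks for draws from the global posterior on $\mathbb R^d$, which supply both estimates and measures of their uncertainty.

The Federated Averaging Hamiltonian Monte Carlo (FA-HMC) algorithm of Liang et al. (2024) runs HMC on every node and periodically averages the positions. It reaches Wasserstein error $\epsilon$ in $\widetilde O(\sqrt d/\epsilon)$ rounds when the nodes use nearly the same momentum, which they generate from a common random seed. Control variates reduce this to $\widetilde O((d/\epsilon^2)^{1/3})$ rounds, and to $O(\log(d/\epsilon^2))$ for nearly identical nodes (Liang et al., 2026). Every node uploads a vector in every round, so even the last bound costs at least $Nd$ numbers.

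A common seed suggests that far less may suffice. Nodes with identical energies can output the same exact sample without exchanging any message, and Liang et al. (2024) suggest that FA-HMC profits from similarity between nodes. This paper asks how many bits a given amount of dissimilarity costs. Up to logarithms, the answer is the squared gradient heterogeneity divided by the convexity constant. Section A of the Supplementary Material reviews earlier work and the origins of the tools we use.

We make three contributions.

(1) We propose SS-HMC, in which the nodes follow one trajectory driven by the average of their gradients. They never transmit a position, a momentum or a gradient. All messages are short hash values and scalars.

(2) We prove that SS-HMC uses $\widetilde O(H)$ bits and $\widetilde O(\sqrt H)$ rounds, uniformly in $d$, $N$ and the smoothness. The bit bound extends to non-convex energies.

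(3) We prove a matching lower bound on bits for arbitrary protocols, and an unbounded separation between federated sampling and federated optimization.

**Roadmap:** Section 2 describes the model and the underlying dynamics. Section 3 gives the algorithm and the assumptions. Section 4 states the guarantees, Section 5 applies them to smooth energies, and Section 6 concludes. The lower bounds and all proofs are in the Supplementary Material.

## 2 Preliminary

### 2.1 Problem Setup

Node $c\in\{1,\dots,N\}$ holds an energy $f^{(c)}:\mathbb R^d\to\mathbb R$ with a Lipschitz gradient. The Lipschitz constant is arbitrary and need not be known. For public weights $w_c\ge0$ summing to one, the target is
$$\pi\propto e^{-f},\qquad f=\sum_c w_cf^{(c)}.$$

The nodes share a *seed*, an unlimited string of random bits independent of their data. In each round some nodes send messages, which the server broadcasts. The senders and the message lengths are determined by the seed and the earlier messages. We count each broadcast bit once, so the count bounds both the combined upload of all nodes and the download of any one node. Local computation is free, and includes exact operations on real numbers and continuous paths.

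A protocol *samples $\pi$ to accuracy $\epsilon$* if it can be coupled with some $\theta\sim\pi$ so that, for each $c$, node $c$ outputs $\theta$ with probability at least $1-\epsilon$. In particular, each output is within $\epsilon$ of $\pi$ in total variation. Using $\epsilon/N$ makes all nodes correct simultaneously.

We write $\mathrm{KL}$ for relative entropy, and $\mathrm{FI}(\nu\|\pi)=\int\|\nabla\log(\nu/\pi)\|^2d\nu$. The letter $C$ denotes absolute constants. Algorithms and proofs are written for convexity constant $\mu=1$. The substitution $\theta\mapsto\sqrt\mu\,\theta$ reduces the general case to this one and leaves $H$ unchanged.

### 2.2 Hamilton's Equations with a Probe

We modify Hamilton's equations for a position $y$ and a momentum $p$ by evaluating the force at a nearby diffusing point $\theta$, called the *probe*. For $0<h\le1/2$ and a Brownian motion $B$, let
$$dy=p\,dt,\qquad dp=-\nabla f(\theta)\,dt,\qquad d\theta=\big(p-h\nabla f(\theta)+y-\theta\big)dt+\sqrt{2h}\,dB. \tag{1}$$
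At the times of an independent Poisson process of rate $1/h$, the momentum is partially refreshed:
$$p\leftarrow(1-h)p+\sigma\xi,\qquad \sigma=\sqrt{2h-h^2},\qquad \xi\sim N(0,I_d). \tag{2}$$
Both (1) and (2) preserve
$$\Pi\propto\exp\Big(-f(\theta)-\frac{\|\theta-y\|^2}{2h}-\frac{\|p\|^2}{2}\Big),$$
as shown in Section F.

An *epoch* starts from $\theta$ and draws $y\sim N(\theta,hI_d)$ and $p\sim N(0,I_d)$ independently. It runs (1)–(2) for an independent exponential time of mean one and returns $\theta$. We denote this Markov kernel by $\mathsf P_h$. It preserves $\pi$. The refresh times divide an epoch into *windows*.

## 3 SS-HMC Algorithm and Assumptions

The algorithm rests on one subroutine. Suppose that node $c$ knows a drift $b^{(c)}(t,\omega)$, which depends on a path $\omega$ up to time $t$. The subroutine **Average** (Algorithm 3, Section B) gives the nodes a common solution of
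$$d\omega_t=\sum_cw_cb^{(c)}(t,\omega)\,dt+dB_t,\qquad \omega_0=0.$$
It has an accuracy parameter $\Lambda\ge2$ and uses two rounds and $O(\Lambda^2)$ bits. Its error is exponentially small in $\Lambda$ when each drift is within $1/(16\sqrt\Lambda)$ of the mean drift in $L^2(dt)$.

**Algorithm 1: one epoch of SS-HMC**

*Input:* a common point $\theta$; parameters $\Lambda$, $h=1/(120\Lambda^3\sqrt H)$ and $n=\lceil20\sqrt H\rceil$.

1. Draw the epoch length, the refresh times and the initial $(y,p)$ from the seed. Every node sets $(y^{(c)},p^{(c)})=(y,p)$.
2. For each window, perform the following steps.
   - **Path.** For a candidate path $\omega$, put $\theta_t=\theta+\sqrt{2h}\,\omega_t$. Node $c$ solves $\dot y^{(c)}=p^{(c)}$, $\dot p^{(c)}=-\nabla f^{(c)}(\theta_t)$ and defines
   $$b^{(c)}(t,\omega)=\big(p_t^{(c)}-h\nabla f^{(c)}(\theta_t)+y_t^{(c)}-\theta_t\big)/\sqrt{2h}.$$
   Call Average, and advance $\theta,y^{(c)},p^{(c)}$ along the returned path.
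   - **Refresh.** If the window ends at a refresh time, make $n$ parallel calls to Average on $[0,1]$ with the constant drifts $b^{(c)}=(1-h)p^{(c)}/(\sigma\sqrt n)$. From the returned paths $\omega^1,\dots,\omega^n$, every node sets $p^{(c)}=\sigma n^{-1/2}\sum_j\omega^j_1$.

*Output:* $\theta$.

If Average were exact, the triple $(\theta,\sum_cw_cy^{(c)},\sum_cw_cp^{(c)})$ would follow (1)–(2) exactly. There is no averaging bias, because all nodes evaluate their forces at the same probe. The positions $y^{(c)}$ are never synchronized within an epoch.

To initialize, node 1 draws from its local posterior $\pi^{(1)}\propto e^{-f^{(1)}}$ and announces the draw with the subroutine **Share** (Algorithm 2, Section B).

### 3.1 Assumptions

**Assumption 3.1 ($\mu$-Strongly Convex).** The global energy $f$ is $\mu$-strongly convex.

**Assumption 3.2 ($\zeta$-Bounded Heterogeneity).** For all $\theta$,
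$$z(\theta):=\max_c\|\nabla f^{(c)}(\theta)-\nabla f(\theta)\|\le\zeta .$$

The nodes know $\mu$ and $\zeta$, and we set $H=1+\zeta^2/\mu$. The local energies need not be convex. Assumption 3.2 is a uniform version of a condition common in federated optimization (Karimireddy et al., 2020). For example, logistic regression with a common Gaussian prior and features of norm at most one satisfies both assumptions, with constants independent of $d$. Theorem 4.5 below replaces Assumption 3.2 by a moment bound under $\pi$.

For non-convex targets we use the following weakening of Assumption 3.1.

**Assumption 3.3 (Log-Sobolev Inequality).** For all $\nu$, $\mathrm{KL}(\nu\|\pi)\le\mathrm{FI}(\nu\|\pi)/(2\mu)$.

## 4 Theoretical Results

Section 4.1 gives the communication bounds. Section 4.2 states the two results from which the bound for SS-HMC follows.

### 4.1 Main Results

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, let $0<\epsilon<1$ and $\Lambda=C\log(2H/\epsilon)$, with $C$ a sufficiently large absolute constant. Then SS-HMC with $\lceil\Lambda\rceil$ epochs samples $\pi$ to accuracy $\epsilon$. Including initialization, every execution uses*
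$$O(H\Lambda^6)\ \text{bits}\qquad\text{and}\qquad O(\sqrt H\,\Lambda^4)\ \text{rounds}.$$

No warm start, common initial point or knowledge of the mode is required. Applying Average directly to the Langevin diffusion removes the convexity assumption, at the price of more rounds.

**Theorem 4.2 (Non-convex energies).** *Under Assumptions 3.2 and 3.3, with $\Lambda$ as above, there is a protocol that samples $\pi$ to accuracy $\epsilon$ using $O(H\Lambda^4)$ bits and $O(H\Lambda^2)$ rounds.*

Theorem C.1 shows that every protocol needs $\Omega(H)$ bits when $d\ge H$. Both bit bounds are therefore optimal in that range, up to powers of $\Lambda$. The same theorem shows that approximating the mode to within $\zeta/(4\mu)$ takes $\Omega(d)$ bits. For fixed $H$ and $\epsilon$, the cost of this optimization task diverges with $d$, while the cost of a posterior sample stays bounded.

**Remark 4.3.** These results concern communication only. Share searches through random candidates, and the search may take time exponential in $d$. It is unnecessary when some public energy, such as the prior, also has gradient within $\zeta$ of $\nabla f$. That energy can act as node 1 with weight zero, and its proposals can be read directly from the seed.

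### 4.2 Convergence Behaviour for SS-HMC Algorithm

The first result says that the probe does not slow down Hamiltonian dynamics. The contraction factor does not depend on $h$ or on the smoothness of $f$.

**Theorem 4.4 (Convergence).** *Under Assumption 3.1, for every $0<h\le1/2$ and every $\pi_0$ with bounded density relative to $\pi$,*
$$\mathrm{KL}(\pi_0\mathsf P_h\|\pi)\le\tfrac{10}{11}\,\mathrm{KL}(\pi_0\|\pi).$$

The second result says that the nodes can reproduce this chain.

**Theorem 4.5 (Simulation).** *Let Assumption 3.1 hold, and let the nodes hold a common $\theta_0\sim\pi_0$, where $\pi_0\le e^\Gamma\pi$. Fix $m\ge1$, $\zeta\ge0$ and $0<\epsilon<1$. Put $H=1+\zeta^2/\mu$ and take $\Lambda\ge C\log(2mH/\epsilon)$. In place of Assumption 3.2, suppose only that*
$$\big(\mathbb E_\pi z(\theta)^q\big)^{1/q}\le\zeta\qquad\text{for }q=\Gamma+\Lambda .$$
*Then $m$ epochs of SS-HMC use $O((m+\Lambda)H\Lambda^5)$ bits and $O((m+\Lambda)\sqrt H\Lambda^3)$ rounds. They can be coupled with a Markov chain with kernel $\mathsf P_h$, started at $\theta_0$, so that any given node's outputs equal its next $m$ states with probability at least $1-\epsilon$.*

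The gain in rounds has the following explanation, up to logarithms. Local Langevin diffusions become statistically distinguishable after time $1/\zeta^2$, which forces $\zeta^2$ sequential calls to Average per unit time. In (1), the local drifts of the probe differ by about $h\zeta$, and the noise has size $\sqrt h$. They remain hard to distinguish over a window of length $h\approx1/\zeta$. The remaining information is carried by the momentum refresh, whose $\zeta$ pieces are conditionally independent and are sent in parallel.

## 5 Applications

Smooth energies with different Hessians may violate Assumption 3.2, but Theorem 4.5 still applies. We first consider the setting of Liang et al. (2024), with their average over nodes replaced by a maximum and without their Hessian smoothness condition.

**Corollary 5.1.** *Let every $f^{(c)}$ be $\mu$-strongly convex and $L$-smooth, with $\mu$ and $L$ fixed, and let $\theta^*$ minimize $f$. Suppose that $\max_c\|\nabla f^{(c)}(\theta^*)\|^2=O(d)$ and that a public point $\bar\theta$ satisfies $\|\bar\theta-\theta^*\|^2=O(d)$. Then error $\epsilon$, in total variation or in $\mathcal W_2$, is attainable with $d\,\mathrm{polylog}(d/\epsilon)$ bits in total.*

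The bounds of Liang et al. (2024, 2026) correspond to $\widetilde O(Nd^{3/2}/\epsilon)$ and $\widetilde O(Nd^{4/3}/\epsilon^{2/3})$ uploaded numbers. Our round count here is $\widetilde O(\sqrt d)$, which exceeds that of the latter paper at constant accuracy.

In a long run, control variates remove the linear part of the heterogeneity. The cost of each further effective sample is then governed by the difference between the Hessians.

**Corollary 5.2.** *Let Assumption 3.1 hold, let the energies be $C^2$, and suppose that $\|\nabla^2f^{(c)}-\nabla^2f\|_F\le\Delta$ everywhere. Suppose that the nodes hold two independent draws from $\pi$. After one exchange of gradients, they can simulate $m$ steps of a stationary chain to accuracy $\epsilon$ using*
$$m\,(1+\Delta^2/\mu^2)\ \mathrm{polylog}\big(mN(1+\Delta/\mu)/\epsilon\big)\ \text{bits}.$$
*This chain satisfies $\mathrm{Var}\big(\frac1m\sum_{j=1}^m\varphi(\theta_j)\big)\le42\,\mathrm{Var}_\pi(\varphi)/m$ for all $\varphi\in L^2(\pi)$.*

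## 6 Conclusions and Future Work

With a common seed, the bit complexity of high-dimensional federated sampling is $\widetilde\Theta(1+\zeta^2/\mu)$. Hamiltonian dynamics attain it in about the square root of that many rounds.

We do not know whether this number of rounds is optimal, or which logarithmic factors are necessary. The main practical question is whether Share can be replaced by a polynomial-time procedure when no public reference energy is available.

---

# Supplementary Material

Section A reviews related work. Section B gives the two subroutines, and Section C states the lower bounds. Section D collects notation and lemmas. Sections E–G prove the theorems of Section 4. Sections H–J prove the lemmas, the lower bounds and the corollaries.

## A Related Work

**Federated optimization.** Communication lower bounds for convex optimization go back to Tsitsiklis and Luo (1987), whose packing argument we use in Theorem C.1(ii)–(iii). Zeroth-order methods exchange seeds and scalars in place of gradients (Qin et al., 2024), which makes each step cheap. Sending nearby numbers modulo a constant appears in Lu and De Sa (2020).

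**Federated sampling.** Besides the two Hamiltonian methods of Section 1, there are averaged Langevin methods (Deng et al., 2021; Plassier et al., 2022), compressed Langevin methods (Vono et al., 2021) and piecewise deterministic methods (Bierkens and Duncan, 2022). We know of no earlier bound on total communication in terms of heterogeneity alone.

The closest result is that of Gopi et al. (2022). They sample from a $\zeta$-Lipschitz finite sum plus a *known* $\mu$-strongly convex regularizer using $\widetilde O(\zeta^2/\mu)$ function values. Run from a common seed, their method corresponds to the public-reference case of Remark 4.3, with $\widetilde O(H)$ rounds. In our setting the common part of the energies is not public.

**Correlated and exact sampling.** Share follows the idea of Braverman and Rao (2014), in the Poisson form of Li and Anantharam (2021). Rejection sampling of diffusion paths with Poisson coins goes back to Beskos and Roberts (2005). Chen et al. (2026a,b) use such coins for high-accuracy sampling. Estimating a squared norm by a random projection follows Alon et al. (1999).

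**Hamiltonian Monte Carlo.** Li et al. (2022) add position noise to kinetic dynamics. The proof of Theorem 4.4 pairs the momentum with a Brenier displacement. This idea is due to Lu (2026) and was applied to randomized HMC by Monmarché and Wang (2026); see also Mitra et al. (2026). What we add is the treatment of a force evaluated at the probe, in Step 3 of Section F.

## B Algorithms Omitted in the Main Text

**Algorithm 2: Share**

*Input:* a public probability measure $R$; a positive probability density $g^{(c)}$ relative to $R$ at each node $c$; a label length $k$.

1. The seed provides a Poisson process of points $(\omega_i,u_i)$ with intensity $R\otimes\mathrm{Leb}_{(0,\infty)}$. Each point carries an independent uniform $k$-bit label.
2. Node 1 selects the point minimizing $u_i/g^{(1)}(\omega_i)$, outputs its $\omega_i$, and broadcasts its label.
3. Among the points with that label, node $c$ selects the one minimizing $u_i/g^{(c)}(\omega_i)$ and outputs its $\omega_i$.

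For Average, let $R$ be Wiener measure on paths $\omega:[0,\tau]\to\mathbb R^d$, and define the local log-likelihoods
$$\ell^{(c)}(\omega)=\int_0^\tau\langle b^{(c)},d\omega\rangle-\frac12\int_0^\tau\|b^{(c)}\|^2dt .$$

**Algorithm 3: Average**

Set $k=\lceil2\Lambda\rceil$ and $M=\lceil8\Lambda\rceil$. Run $M$ independent trials in parallel, each consisting of the following steps.

1. Node 1 announces a proposal $\omega$ by Share, with $g^{(c)}=e^{\ell^{(c)}}$ and label length $k$.
2. The seed provides $J\sim\mathrm{Poisson}(2)$. For each $j\le J$ it provides two nodes $c,c'$ drawn from the weights $w$ and a Brownian motion $W$, all independent. Put $s^{(c)}=\int_0^\tau\langle b^{(c)}(t,\omega),dW_t\rangle$.
3. The numbers $\ell^{(1)},\ell^{(c)},s^{(c)},s^{(c')}$ are rounded to $2^{-k}\mathbb Z$ by their owners and broadcast modulo 2.
4. Everyone evaluates
$$Z_j=\big(\ell^{(c)}-\ell^{(1)}\big)+\tfrac14\big(s^{(c)}-s^{(c')}\big)^2$$
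from the broadcast values, representing both differences in $[-1,1)$. The result is clipped to $[-1,1]$ and called $\widehat Z_j$.
5. A coin from the seed accepts the trial with probability $\prod_{j\le J}(1+\widehat Z_j)/2$.

*Output:* the first accepted proposal. The call fails if no trial is accepted. It also fails, before any message is sent, if the counts $J$ sum to more than $6M$. A failed call returns the zero path.

## C Lower Bound for Federated Sampling

**Theorem C.1.** *Let $N=2$, $w_1=w_2=1/2$ and $d\ge C$. Consider protocols with a common seed and any number of rounds that succeed on all inputs satisfying Assumption 3.2 and $\mu I\preceq\nabla^2f^{(c)}\preceq3\mu I$. Their worst-case communication obeys the following bounds.*

*(i) If $H\ge C$ and node 1 samples one prescribed coordinate of $\pi$ within total variation $1/10$, then $\Omega(\min\{H,d\})$ bits are needed.*

*(ii) If $H\ge C$ and node 1 samples $\pi^{\otimes m}$ within total variation $1/10$, then $\Omega(\min\{mH,d\})$ bits are needed.*

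*(iii) If $\zeta>0$ and node 1 finds the minimizer of $f$ to within $\zeta/(4\mu)$ with probability $2/3$, then $\Omega(d)$ bits are needed.*

Duplicating the two nodes extends the theorem to every even $N$.

## D Preliminary Settings

### D.1 Notations and Known Results

We take $\mu=1$. In the upper bounds we enlarge $\zeta$ to $\sqrt H$, so that $\zeta\ge1$. We use the following published facts.

**(K1)** Suppose that a progressively measurable drift satisfies $\|b^{(c)}(t,\omega)\|\le A(1+\sup_{s\le t}\|\omega_s\|)$ for some finite $A$. Then $P^{(c)}=e^{\ell^{(c)}}R$ is a probability measure, and $\omega-\int b^{(c)}dt$ is a Brownian motion under it (Karatzas and Shreve, 1991, §3.5). All our drifts have this growth.

**(K2)** Assumption 3.1 implies Assumption 3.3. The latter implies the Poincaré inequality with constant one, and decay of $\mathrm{KL}$ by the factor $e^{-2t}$ along the Langevin diffusion. It also gives $\mathbb E_\pi e^{\varphi-\mathbb E_\pi\varphi}\le e^{a^2/2}$ for $a$-Lipschitz $\varphi$ (Bakry et al., 2014, Chapter 5).

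**(K3)** Let $e^{-V}$ and $e^{-F}$ be smooth probability densities on $\mathbb R^d$, with $\nabla^2V$ bounded above and $F$ strongly convex. The Brenier map from the first to the second is a $C^1$ diffeomorphism (Cordero-Erausquin and Figalli, 2019). Its derivative is positive definite and bounded (Caffarelli, 2000; Kolesnikov, 2011).

**(K4)** Let $\rho,\rho'$ be smooth positive densities with finite entropies and second moments, and let $\nabla\log\rho\in L^2(\rho)$. If $S$ is the Brenier map from $\rho$ to $\rho'$, then (Ambrosio et al., 2008, §10.4)
$$\int\rho'\log\rho'\ge\int\rho\log\rho+\mathbb E_\rho\langle\nabla\log\rho(r),S(r)-r\rangle .$$

For a call to Average, put $b=\sum_cw_cb^{(c)}$, and let $P=e^\ell R$ be the path law with drift $b$. Write $\|\cdot\|_\tau$ for the norm of $L^2([0,\tau];\mathbb R^d)$, and define
$$\delta=\frac1{16\sqrt\Lambda},\qquad \mathcal B=\Big\{\omega:\max_c\|b^{(c)}-b\|_\tau\ge\delta\Big\},\qquad \eta=\Lambda\Big(e^{-\Lambda}+\sqrt{P(\mathcal B)}\Big).$$
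A node *misreads* an execution of Share if its output differs from that of node 1.

### D.2 Preliminary Lemmas

**Lemma D.1 (Sharing).** *In Algorithm 2, the output $\omega$ of node 1 has law $g^{(1)}R$. Node $c$ misreads with probability at most $\mathbb E\min\{1,\,2^{-k}g^{(1)}(\omega)/g^{(c)}(\omega)\}$.*

**Lemma D.2 (Averaging).** *Algorithm 3 uses two rounds and $O(\Lambda^2)$ bits. Any fixed node misreads some proposal with probability at most $C\eta$. If all nodes are handed the true proposals, the output law is within $C\eta$ of $P$ in total variation.*

Consider a protocol consisting of calls to Average. Each node's drift in a call may depend on its own data, on common randomness drawn beforehand, and on earlier outputs. The *ideal run* is the run in which every call returns an exact draw from its law $P$.

**Lemma D.3 (Composition).** *Suppose that there are at most $n_0$ calls. Suppose also that, in the ideal run, the probability that some output lies in its set $\mathcal B$ is at most $\beta$. Then the real and ideal runs can be coupled so that any fixed node obtains all the ideal outputs, except with probability*
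$$Cn_0^2\Lambda^2\big(e^{-\Lambda}+\sqrt\beta\big).$$

**Lemma D.4 (Initialization).** *Under Assumptions 3.2 and 3.3, Share with $O(H+\Lambda)$ bits announces a draw from $\pi^{(1)}$ that each node misreads with probability at most $e^{-\Lambda}$. Moreover, $\pi^{(1)}$ is within total variation $e^{-\Lambda}$ of a law $\pi_0\le e^{\Gamma}\pi$, where $\Gamma=5H+\Lambda+1$.*

The proofs are in Section H.

## E Proof of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** Initialize by Lemma D.4. At a cost of $e^{-\Lambda}$ in probability, we may suppose that the initial law is $\pi_0$. Since $\mathrm{KL}(\pi_0\|\pi)\le\Gamma$, Theorem 4.4 with $m=\lceil\Lambda\rceil$ gives
$$\mathrm{KL}(\pi_0\mathsf P_h^m\|\pi)\le(10/11)^m\,\Gamma\le\epsilon^2/8 .$$
By Pinsker's inequality, the $m$-th state is within $\epsilon/4$ of $\pi$ in total variation. Assumption 3.2 implies the moment condition of Theorem 4.5. That theorem reproduces the chain with error $\epsilon/4$, using $O(H\Lambda^6)$ bits and $O(\sqrt H\Lambda^4)$ rounds.

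It remains to account for nodes that misread the initial point. Apart from node 1, at most $O(H\Lambda^6)$ nodes ever speak, and they are chosen independently of the initialization. The probability that one of them, or the output node under consideration, misread is $O(H\Lambda^6e^{-\Lambda})$. For $C$ large, the errors sum to at most $\epsilon$. ∎

**Proof of Theorem 4.2.** Initialize in the same way. Simulate $d\theta=-\nabla f(\theta)dt+\sqrt2\,dB$ on consecutive intervals of length $\tau=1/(256\Lambda H)$. On an interval that starts at $\theta$, call Average with
$$b^{(c)}(t,\omega)=-\nabla f^{(c)}(\theta+\sqrt2\,\omega_t)/\sqrt2 .$$
Then $\|b^{(c)}-b\|_\tau\le\zeta\sqrt{\tau/2}<\delta$, so $\mathcal B$ is empty. After $n_0=\lceil\Lambda/\tau\rceil=O(H\Lambda^2)$ intervals, the ideal law has relative entropy at most $e^{-2\Lambda}\Gamma$ by (K2). Apply Lemmas D.2 and D.3, and account for the initial point as above. ∎

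## F Proof of Theorem 4.4

Put $r=\theta-y$ and $U(y,r)=f(y+r)+\|r\|^2/(2h)$. Then $\Pi\propto e^{-U-\|p\|^2/2}$, and (1) becomes
$$dy=p\,dt,\qquad dp=-\nabla_yU\,dt,\qquad dr=-h\nabla_rU\,dt+\sqrt{2h}\,dB .$$
The generator is $\mathcal A+h\mathcal D+\mathcal R$, where
$$\mathcal A=p\cdot\nabla_y-\nabla_yU\cdot\nabla_p,\qquad \mathcal D=\Delta_r-\nabla_rU\cdot\nabla_r,$$
and $\mathcal R$ generates the refreshes. In $L^2(\Pi)$, the operator $\mathcal A$ is antisymmetric, while $\mathcal D$ and $\mathcal R$ are symmetric Markov generators. Hence (1) and (2) each preserve $\Pi$.

**Step 0: reduction to smooth data.** Mollify $f$. This preserves 1-strong convexity, makes all derivatives of order at least two bounded, and approximates $\nabla f$ uniformly. Approximate $d\pi_0/d\pi$ almost everywhere by uniformly bounded smooth functions, each with bounded derivatives and a positive lower bound, and normalize.

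The initial laws then converge in total variation, and their relative entropies converge by dominated convergence. The laws after one epoch converge weakly by Gronwall's inequality. Since $\mathrm{KL}$ is jointly lower semicontinuous, it suffices to treat the smooth data.

Let $\nu_t=g_t\Pi$ be the law of $(y_t,r_t,p_t)$ when the epoch is not stopped. The density $g_t$ is obtained by applying the semigroup of $-\mathcal A+h\mathcal D+\mathcal R$ to $g_0$. It is therefore bounded above and below uniformly in $t$, and has bounded spatial derivatives on compact time intervals. This justifies the differentiations below.

A bar denotes the average $\int_0^\infty e^{-t}(\cdot)\,dt$. In particular, $\bar\nu$ is the law at the end of the epoch.

**Step 1: dissipation.** By the chain rule, $\mathrm{KL}(\nu_t\|\Pi)=K_y+K_r+K_p$. The three terms are the relative entropies of $y$, of $r$ given $y$, and of $p$ given $(y,r)$. At time zero their sum is $K_0=\mathrm{KL}(\pi_0\|\pi)$. Let
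$$I(t)=\mathbb E\,\mathrm{FI}\big(\nu_t(r\mid y)\,\|\,\Pi(r\mid y)\big).$$
The operator $\mathcal A$ conserves relative entropy, and $\mathcal R$ does not increase it. Hence
$$\frac d{dt}\mathrm{KL}(\nu_t\|\Pi)\le-h\int\|\nabla_r\log g_t\|^2d\nu_t\le-hI(t),$$
where the second step is Jensen's inequality in $p$.

Let $\mathcal K$ be the relative entropy of the $(y,r)$-marginal of $\bar\nu$. Integrate the last display in time, average, and use convexity of $\mathrm{KL}$. This gives
$$\mathcal K+\bar K_p+h\bar I\le K_0. \tag{3}$$
Conditional relative entropy is convex in the joint law. Writing $\bar\nu_y$ and $\Pi_y$ for the $y$-marginals, we therefore also have
$$\mathcal K\le\mathrm{KL}(\bar\nu_y\|\Pi_y)+\bar K_r. \tag{4}$$

**Step 2: a test map.** Let $F(y)=-\log\int e^{-U(y,r)}dr$. Then $\Pi_y\propto e^{-F}$ equals $\pi*N(0,hI)$, so $F$ is smooth and $(1+h)^{-1}I\preceq\nabla^2F\preceq h^{-1}I$.

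Let $u$ be a constant plus a smooth compactly supported function, normalized so that $\int e^ud\Pi_y=1$. Let $T$ be the Brenier map from $e^u\Pi_y$ to $\Pi_y$, and put $\psi(y)=y-T(y)$. By (K3), $\psi$ is $C^1$ and Lipschitz. The change of variables formula reads
$$u(y)=F(y)-F(T(y))+\log\det\nabla T(y). \tag{5}$$

**Step 3: the force at the probe.** Fix $t$ and $y$, and put $y'=T(y)$. Let $\rho=\nu_t(r\mid y)$ and $\rho'=\Pi(r\mid y')$. Let $S$ be the Brenier map from $\rho$ to $\rho'$, and put $v=S(r)-r$. Strong convexity of $f$ gives
$$U(y',S(r))\ge U(y,r)-\langle\nabla_yU,\psi\rangle+\langle\nabla_rU,v\rangle+\tfrac12\|v-\psi\|^2+\tfrac1{2h}\|v\|^2 .$$
Since $h\le1/2$, the last two terms sum to at least $\frac14\|\psi\|^2+\frac1{4h}\|v\|^2$.

Take the expectation under $\rho$ and add (K4). The resulting terms satisfy
$$\mathbb E_{\rho'}U(y',\cdot)+\int\rho'\log\rho'=F(y'),\qquad \mathbb E_\rho U(y,\cdot)+\int\rho\log\rho=F(y)+\mathrm{KL}\big(\rho\|\Pi(r\mid y)\big),$$
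and
$$\mathbb E_\rho\Big[\langle\nabla_rU+\nabla\log\rho,\,v\rangle+\tfrac1{4h}\|v\|^2\Big]\ge-h\,\mathrm{FI}\big(\rho\|\Pi(r\mid y)\big).$$
Now integrate over $y$. With $\mathbb E_t$ denoting expectation under $\nu_t$,
$$\mathbb E_t\langle\psi,\nabla_yU\rangle\ge\mathbb E_t[F(y)-F(T(y))]+K_r+\tfrac14\mathbb E_t\|\psi\|^2-hI. \tag{6}$$

**Step 4: the momentum.** For standard Gaussian $p$ and a positive definite matrix $Q$,
$$\log\mathbb E\,e^{p^\top(I-Q)p/2}=-\tfrac12\log\det Q .$$
Apply the Donsker–Varadhan inequality conditionally on $(y,r)$, with $Q=\nabla T(y)$. It gives
$$\mathbb E_t\big[p^\top\nabla\psi\,p+\log\det\nabla T\big]\le2K_p. \tag{7}$$
The same inequality for linear functions gives $\mathbb E_t\|\mathbb E_t[p\mid y,r]\|^2\le2K_p$. Thus $A(t)=\mathbb E_t\langle\psi(y),p\rangle$ satisfies
$$-2A\le\tfrac14\mathbb E_t\|\psi\|^2+8K_p. \tag{8}$$

**Step 5: conclusion.** Refreshes occur at rate $1/h$ and multiply the conditional mean of $p$ by $1-h$. Therefore
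$$A'=\mathbb E_t[p^\top\nabla\psi\,p]-\mathbb E_t\langle\psi,\nabla_yU\rangle-A .$$
The function $A$ is bounded and $A(0)=0$, so integration by parts gives $\overline{A'}=\bar A$. Hence
$$\overline{\mathbb E_t\langle\psi,\nabla_yU\rangle}=\overline{\mathbb E_t[p^\top\nabla\psi\,p]}-2\bar A .$$
Inserting (5)–(8) yields
$$\int u\,d\bar\nu_y+\bar K_r\le10\bar K_p+h\bar I .$$
The supremum of $\int u\,d\bar\nu_y$ over the admissible $u$ is $\mathrm{KL}(\bar\nu_y\|\Pi_y)$. By (4) and then (3),
$$\mathcal K\le10(\bar K_p+h\bar I)\le10(K_0-\mathcal K).$$
Finally, $\theta=y+r$ is a function of $(y,r)$, so $\mathrm{KL}(\pi_0\mathsf P_h\|\pi)\le\mathcal K\le\frac{10}{11}K_0$. ∎

## G Proof of Theorem 4.5

**The ideal run.** Put $y=\sum_cw_cy^{(c)}$ and $p=\sum_cw_cp^{(c)}$. In a path step of the ideal run, $(\theta,y,p)$ solves (1) by linearity. In a refresh step, the $\omega^j_1$ are independent with law $N((1-h)p/(\sigma\sqrt n),I)$, so the new momentum has law (2). The epochs of the ideal run therefore form a chain with kernel $\mathsf P_h$.

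**Cost.** The window lengths are independent exponentials of rate $1+1/h$. Each window ends its epoch independently with probability $h/(1+h)$. By a Chernoff bound, $m$ epochs contain at most $C(m+\Lambda)/h$ windows, except with probability $e^{-\Lambda}$. The protocol stops if this number is exceeded.

Each window uses at most four rounds and $n+1$ calls. The number of calls is therefore at most
$$n_0=C(m+\Lambda)H\Lambda^3 .$$
The stated costs follow from Lemma D.2.

**A good event.** Let $\mathcal G$ be the event that, in the ideal run up to this cap:

- every window has length at most $h\Lambda$;
- every epoch has length at most $\Lambda$;
- the time average of $z(\theta_t)^2$ over every window is at most $9\zeta^2$.

Each instance of the first two conditions fails with probability at most $e^{-\Lambda}$. For the third, suppose first that $\theta_0\sim\pi$. Conditionally on all the clocks, $\theta_t\sim\pi$ for every $t$. By Jensen's inequality, the time average of $z^2$ over a window has moment of order $q/2$ at most $\zeta^q$. It therefore exceeds $9\zeta^2$ with probability at most $3^{-q}$. Starting from $\pi_0$ multiplies probabilities by at most $e^\Gamma$, and $e^\Gamma3^{-q}\le e^{-\Lambda}$. Thus
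$$\mathbb P(\mathcal G^c)\le Cn_0e^{-\Lambda}.$$

**Closeness of the drifts on $\mathcal G$.** The local momenta agree at the start of every window, and the local positions agree at the start of every epoch. Hence
$$\|p^{(c)}-p\|\le3h\Lambda\zeta,\qquad\|y^{(c)}-y\|\le3h\Lambda^2\zeta .$$
In a path step of length $\tau\le h\Lambda$, the triangle inequality gives
$$\|b^{(c)}-b\|_\tau\le\sqrt{\frac\tau{2h}}\,\big(3h\Lambda\zeta+3h\zeta+3h\Lambda^2\zeta\big)\le7h\Lambda^{5/2}\zeta=\frac7{120\sqrt\Lambda}<\delta .$$
In a refresh step, $\sigma^2\ge h$ and $n\ge20\zeta$ give
$$\|b^{(c)}-b\|\le\frac{3h\Lambda\zeta}{\sqrt{hn}}\le\frac3{\sqrt{2400\,\Lambda}}<\delta .$$

So on $\mathcal G$ no output lies in its set $\mathcal B$. Lemma D.3 with $\beta=Cn_0e^{-\Lambda}$ bounds the total error by $Cn_0^{5/2}\Lambda^2e^{-\Lambda/2}$. This is at most $\epsilon$ by the choice of $\Lambda$. ∎

## H Proof of Lemmas D.1–D.4

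### H.1 Proof of Lemma D.1

The points $(\omega_i,u_i/g^{(1)}(\omega_i))$ form a Poisson process with intensity $g^{(1)}R\otimes\mathrm{Leb}$. So the selected $\omega$ has law $g^{(1)}R$, and the minimal ratio $E$ is an independent exponential variable of mean one.

Given the selected point and its label, the other points form a Poisson process with intensity at most $R\otimes\mathrm{Leb}$ and independent labels. Node $c$ misreads only if one of them has the same label and satisfies
$$u_i/g^{(c)}(\omega_i)\le E\,g^{(1)}(\omega)/g^{(c)}(\omega).$$
The expected number of such points is at most $2^{-k}E\,g^{(1)}(\omega)/g^{(c)}(\omega)$. Average over $E$, cap the conditional probability at one, and average over $\omega$. ∎

### H.2 Proof of Lemma D.2

A call sends $M$ labels and at most $24M$ numbers, each of at most $k+1$ bits. This gives the cost.

**An unbiased estimate.** Expanding the squares in the definition of $\ell$ gives
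$$\ell=\sum_cw_c\ell^{(c)}+\frac14\sum_{c,c'}w_cw_{c'}\|b^{(c)}-b^{(c')}\|_\tau^2 .$$
Given $(\omega,c,c')$, the difference $s^{(c)}-s^{(c')}$ is centered Gaussian with variance $\|b^{(c)}-b^{(c')}\|_\tau^2$. Let $Z$ be the exact value of $Z_j$. Then
$$\mathbb E[Z\mid\omega]=\lambda(\omega),\qquad\text{where }\lambda:=\ell-\ell^{(1)}=\log\frac{dP}{dP^{(1)}} .$$

**The exceptional set.** Let $\varrho$ be the first time at which $\max_c\int_0^t\|b^{(c)}-b\|^2$ reaches $\delta^2$, capped at $\tau$. The event $\mathcal B$ is determined by the path up to $\varrho$. The likelihood ratio $dP^{(1)}/dP$ stopped at $\varrho$ has second moment at most $e^{\delta^2}$ under $P$. By Cauchy–Schwarz,
$$P^{(1)}(\mathcal B)\le2\sqrt{P(\mathcal B)}. \tag{9}$$

**Tails.** Under $P^{(1)}$,
$$\ell^{(c)}-\ell^{(1)}=\int_0^\tau\langle b^{(c)}-b^{(1)},dB\rangle-\tfrac12\|b^{(c)}-b^{(1)}\|_\tau^2$$
for a Brownian motion $B$. Outside $\mathcal B$, the stochastic integral equals its version stopped at $\varrho$, whose quadratic variation is at most $4\delta^2$. The stopped integral exceeds $1/4$ in absolute value with probability at most $2e^{-1/(128\delta^2)}=2e^{-2\Lambda}$. Hence
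$$P^{(1)}\big(|\ell^{(c)}-\ell^{(1)}|>\tfrac12,\ \mathcal B^c\big)\le2e^{-2\Lambda}. \tag{10}$$
The Gaussian tail gives the same bound for $s^{(c)}-s^{(c')}$. The same martingale argument under $P$ gives $P(\lambda>1,\mathcal B^c)\le2e^{-2\Lambda}$.

By Lemma D.1, (9) and (10), a fixed node misreads a given proposal with probability at most
$$2^{-k}e^{1/2}+2e^{-2\Lambda}+2\sqrt{P(\mathcal B)} .$$
A union bound over the $M$ proposals proves the claim about misreading.

**The accepted law.** Suppose now that all nodes have the true proposals. When both differences in $Z$ are at most $1/2$ in absolute value, they are recovered to within $2^{-k}$, and $|\widehat Z-Z|\le Ce^{-\Lambda}$. Also $\mathbb E[Z^2;\mathcal B^c]\le C$. Cauchy–Schwarz and the tail bounds therefore give
$$\mathbb E\big[|\widehat Z-Z|;\mathcal B^c\big]\le Ce^{-\Lambda}.$$

Put $\widehat\lambda=\mathbb E[\widehat Z\mid\omega]\in[-1,1]$. Given $\omega$, the trial is accepted with probability
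$$\mathbb E\Big(\frac{1+\widehat\lambda}2\Big)^J=e^{\widehat\lambda-1}\ge e^{-2}.$$
So an accepted proposal has law proportional to $e^{\widehat\lambda}P^{(1)}$. Split the integral below according to $\mathcal B$, and outside $\mathcal B$ according to whether $\lambda\le1$:
$$\int|e^{\widehat\lambda}-e^\lambda|\,dP^{(1)}\le eP^{(1)}(\mathcal B)+P(\mathcal B)+e\,\mathbb E\big[|\widehat\lambda-\lambda|;\mathcal B^c\big]+P(\lambda>1,\mathcal B^c)\le C\eta .$$
Normalizing at most doubles this distance.

Finally, no trial is accepted with probability at most $(1-e^{-2})^M\le e^{-\Lambda}$. A $\mathrm{Poisson}(2M)$ variable exceeds $6M$ with probability at most $e^{-M}$. ∎

### H.3 Proof of Lemma D.3

In the *assisted run*, all nodes are handed the true proposals. Couple it with the ideal run one call at a time, ordering parallel calls arbitrarily. As long as the two runs agree, Lemma D.2 bounds the conditional probability of a disagreement at the next call by $C\eta$. By Jensen's inequality, the expectation of $\eta$ in the ideal run is at most
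$$\bar\eta=\Lambda\big(e^{-\Lambda}+\sqrt\beta\big).$$
So the two runs disagree with probability at most $Cn_0\bar\eta$.

Let $D_c(j)$ be the event that, in the assisted run, node $c$ would have misread a proposal during the first $j$ calls. Separate the case in which the runs have already disagreed, and apply Lemma D.2 in the other case. This gives $\mathbb P(D_c(j))\le Cn_0\bar\eta$ for all $c$ and $j$.

The real and assisted runs have the same messages until some speaker has misread. In call $j$, there are $O(\Lambda)$ speakers other than node 1, and they are drawn independently of the events $D_c(j)$. A union bound over all speakers and the fixed output node gives the probability $Cn_0^2\Lambda\bar\eta$. ∎

### H.4 Proof of Lemma D.4

Let $e_c=f^{(c)}-f$, shifted so that $\mathbb E_\pi e_c=0$. It is $\zeta$-Lipschitz. By Jensen's inequality and (K2), $Z_c=\mathbb E_\pi e^{-e_c}$ lies in $[1,e^{H/2}]$. Thus the local posterior $\pi^{(c)}=e^{-e_c}\pi/Z_c$ is well defined. Since $e_c-2e_1$ is $3\zeta$-Lipschitz,
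$$\mathbb E_{\pi^{(1)}}\frac{\pi^{(1)}}{\pi^{(c)}}=\frac{Z_c}{Z_1^2}\,\mathbb E_\pi e^{e_c-2e_1}\le e^{5H}.$$
Apply Lemma D.1 with $R=N(0,I_d)$, $g^{(c)}=d\pi^{(c)}/dR$ and $k=\lceil2(5H+\Lambda)\rceil$. This proves the first claim.

The same bound holds with $\pi$ in place of $\pi^{(c)}$. By Markov's inequality, the set $\{\pi^{(1)}/\pi\le e^{5H+\Lambda}\}$ has $\pi^{(1)}$-probability at least $1-e^{-\Lambda}$. Let $\pi_0$ be $\pi^{(1)}$ conditioned on this set. ∎

## I Proof of Theorem C.1

For every $k$ there is a set $\mathcal C$ of at least $e^{k/8}$ unit vectors in $\mathbb R^k$ with pairwise distances at least one. Indeed, choose them greedily from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-k/8}$ of the cube. We regard $\mathcal C$ as a subset of the first $k$ coordinates.

Let $n$ be the worst-case number of bits. Any private randomness can be included in the seed.

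**Part (i).** Let $k=\lfloor\min\{H,d\}/C_1\rfloor$ and $R=C_2\sqrt k$, for absolute constants chosen below. Let the prescribed coordinate have index $k+1$. We work in $\mathbb R^{k+1}$ and give both nodes the same Gaussian energy in the remaining coordinates.

Fix a smooth function $\chi$ equal to 1 on $[0,1/4]$ and to 0 on $[1/2,\infty)$. Put $\phi(v)=-\alpha v_{k+1}\chi(\|v\|)$. Choose the absolute constant $\alpha\in(0,1/4]$ so that $\|\nabla\phi\|\le1$ and $\|\nabla^2\phi\|_{\rm op}\le1/2$.

Give node 1 an element $a\in\mathcal C$ and node 2 a subset $S\subseteq\mathcal C$. Define
$$f^{(1)}(\theta)=\|\theta\|^2-4R\langle a,\theta\rangle,\qquad f^{(2)}(\theta)=\|\theta\|^2+2R^2\sum_{a'\in S}\phi(\theta/R-a').$$
At each point at most one summand is nonzero, so both Hessians lie between $I$ and $3I$. The heterogeneity is at most $3R$. Setting the gradient of $f$ to zero shows that its minimizer is
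$$\theta^*=Ra+\tfrac12\alpha R\,\mathbf 1\{a\in S\}\,\mathbf e_{k+1}.$$

Strong convexity gives $\mathbb E_\pi\|\theta-\theta^*\|^2\le k+1$ (Durmus and Moulines, 2019, Proposition 1). So the test $\theta_{k+1}>\alpha R/4$ decides whether $a\in S$ with error at most $16(k+1)/(\alpha R)^2$. Choose $C_2$ to make this at most $1/10$, and then $C_1$ to make $3R\le\zeta$. The protocol now lets node 1 decide whether $a\in S$ with error at most $1/5$.

For a fixed seed, node 2 can describe its reply to every possible partial transcript using $2^{n+1}$ bits. Sending this description gives a one-way protocol for the indexing problem on $|\mathcal C|$ bits. That problem needs $\Omega(|\mathcal C|)$ bits, even with shared randomness (Kremer et al., 1999). Hence $n\ge\log_2|\mathcal C|-O(1)=\Omega(k)$.

**Parts (ii) and (iii).** For $a\in\mathcal C$, take
$$f^{(1)}(\theta)=\tfrac12\|\theta\|^2,\qquad f^{(2)}(\theta)=\tfrac12\|\theta\|^2-2\zeta\langle a,\theta\rangle .$$
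The heterogeneity is $\zeta$, and $\pi=N(\zeta a,I)$.

For (ii), let $k=\lfloor\min\{m\zeta^2/40,d\}\rfloor$. In the first $k$ coordinates, the mean of $m$ exact samples is at distance less than $\zeta/2$ from $\zeta a$ with probability at least $9/10$. For (iii), let $k=d$.

In both cases node 1 identifies $a$ with probability at least $2/3$. Its input is fixed, so for each seed it has at most $2^{n+1}$ possible outputs. Averaging over a uniform $a$ gives $2^{n+1}\ge\frac23|\mathcal C|$, and so $n=\Omega(k)$. ∎

## J Proof of Corollaries 5.1 and 5.2

**Proof of Corollary 5.1.** Here constants may depend on $\mu$, $L$ and the constants in the hypotheses. Draw $\theta_0\sim\pi_0=N(\bar\theta,I/(2L))$ from the seed. The quadratic upper and lower bounds on $f$ give
$$\pi_0/\pi\le(2L/\mu)^{d/2}e^{L\|\bar\theta-\theta^*\|^2},$$
so we may take $\Gamma=O(d)$. Also $z(\theta)\le O(\sqrt d)+2L\|\theta-\theta^*\|$. By (K2), its $L^q(\pi)$ norm is $O(\sqrt{d+q})$. Theorems 4.4 and 4.5 apply with $H=O(d+\Lambda)$ and $m,\Lambda=O(\log(2d/\epsilon))$. This proves the claim in total variation.

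For $\mathcal W_2$, project the output onto the ball of radius $\rho=C\sqrt{d+\log(1/\epsilon)}$ about $\bar\theta$. By (K2), this projection moves a draw from $\pi$ by at most $\epsilon/2$ in $L^2$. Running the protocol with accuracy $(\epsilon/4\rho)^2$ contributes at most another $\epsilon/2$. ∎

**Proof of Corollary 5.2.** Put $G_c=\nabla f^{(c)}-\nabla f$ and $X_c=\|G_c-\mathbb E_\pi G_c\|$. The Poincaré inequality gives $\mathbb E_\pi X_c^2\le\Delta^2$, and $X_c$ is $\Delta$-Lipschitz. By (K2),
$$\pi\big(\max_cX_c>\Delta(1+t)\big)\le Ne^{-t^2/2}. \tag{11}$$

Take $\Lambda=C\log(2mN(1+\Delta)/\epsilon)$. The nodes broadcast their gradients $g_c$ at the first draw, rounded to within Euclidean distance one. Each node replaces its energy by
$$f^{(c)}(\theta)-\Big\langle g_c-\sum_{c'}w_{c'}g_{c'},\,\theta\Big\rangle .$$
This leaves $f$ unchanged. By (11), except with probability $\epsilon/2$ over the first draw, the new heterogeneity satisfies
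$$z(\theta)\le\max_cX_c(\theta)+C\Delta\sqrt\Lambda+2 .$$
Its $L^\Lambda(\pi)$ norm is $O(1+\Delta\sqrt\Lambda)$, again by (11). Apply Theorem 4.5 from the second draw, with $\Gamma=0$.

For the variance, apply Theorem 4.4 to $(1+s\varphi)\pi$, with $\varphi$ bounded and centered, and let $s\to0$. This shows that the adjoint of $\mathsf P_h$, and hence $\mathsf P_h$ itself, has norm at most $a=\sqrt{10/11}$ on centered functions in $L^2(\pi)$. Summing the autocovariances gives the factor $(1+a)/(1-a)<42$. ∎
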